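# Estimating the intensity measure of a branching random walk without its genealogy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branching random walk on $\mathbb R^d$ with bounded displacements is observed for $n$ generations. Positions are recorded, but parentage is not. We determine how well the intensity measure of the offspring point process can be estimated from such data. Uniformly over half-spaces, and for the half-space depth, the minimax rate is $n^{-1-d/2}\log n$. The upper bound comes from a concentration inequality for general classes of functions. By contrast, the Laplace transform can be estimated on compact sets at the rate $m^{-n/2+o(n)}$, where $m$ is the mean family size. We also show that the entire offspring law can be estimated consistently, which is impossible from the generation sizes of a Galton–Watson process.

## 1 Introduction

Branching random walks model populations that reproduce and disperse. Their growth and spread are governed by the intensity measure of the offspring point process. Francisci and Vidyashankar (2024) studied the estimation of this measure, of its half-space depth and of its Laplace transform. Their estimators use the displacement of each child from its parent, so they need the family tree, and other sampling schemes were left open. This paper treats the scheme in which each generation is seen only as a cloud of unlabelled points.

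Let $Y=\sum_{j=1}^L\delta_{X_j}$ be a point process on $\mathbb R^d$ with intensity measure $\mu=\mathbf E[Y]$, and let $m=\mathbf E[L]$. One ancestor starts at the origin. An individual $v$ at position $S_v$ places its children at the atoms of $\delta_{S_v}*Y_v$, where the $Y_v$ are independent copies of $Y$. Writing $V_k$ for the $k$-th generation, we observe only the counting measures
$$Z_k=\sum_{v\in V_k}\delta_{S_v},\qquad k=0,\dots,n .$$

Without positions, the problem is classical. Lockhart (1982) showed that the generation sizes of a supercritical Galton–Watson process allow consistent estimation of the offspring mean and variance but, lattice structure apart, of nothing else; see Braunsteins et al. (2025) for extensions.

With positions, the closest work is that of Hoffmann and Trabs (2023), which builds on Brown (1970) and Goldenshluger (2018). They found minimax rates for a dispersal density from one unmatched pair of parent and offspring clouds, the parents being a homogeneous Poisson process. Li et al. (2026) estimate transport maps from unlabelled snapshots. In a branching random walk the parent cloud is itself produced by the unknown law, and a typical child has exponentially many candidate parents. We know of no earlier nonparametric result for this model.

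Our main result is that the minimax rate over half-spaces, and for the half-space depth, is
$$r_n=\frac{\log n}{n^{1+d/2}} .$$
With the genealogy the rate is $m^{-n/2}$. Two facts explain $r_n$. First, the bulk of the cloud reveals the moments of $\mu$ up to an order $K\asymp n/\log n$ with exponentially small error. Second, about everything else, each occupied unit cell of space-time carries a bounded amount of information, however many particles it holds. There are about $n^{d+1}$ such cells, which is why the rate improves with the dimension. The indicator of a half-space is at $L^2$ distance about $K^{-1/2}$ from the polynomials of degree $K$, and taking a supremum costs $\sqrt{\log n}$. The product $n^{-(d+1)/2}K^{-1/2}\sqrt{\log n}$ is of order $r_n$.

The second contribution is that Lockhart's obstruction disappears in space: the whole law of $Y$ can be recovered from the front of the cloud.

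Several ideas are borrowed. We control the cloud with the complex martingales of Biggins (1992). Dividing by a Fourier–Laplace transform and averaging over complex frequencies imitates the construction of fundamental solutions in Hörmander (1990). Fixing a random normalization by stopping is as in Lai and Siegmund (1983). Moment matching is used for unmatched data by Rigollet and Weed (2019), and extrapolation by polynomials of tuned degree is studied by Demanet and Townsend (2019).

Section 2 states the main results and Section 3 gives applications. Section 4 contains preliminary lemmas. The proofs are in Sections 5 and 6, and Section 7 lists open questions.

## 2 Main results

Fix $m_0>1$ and $B\ge1$, and put $Q=[-1,1]^d$. Let $\mathcal P$ be the set of laws of $Y$ that satisfy the following assumptions.

**(H1)** $L\ge1$, all $X_j$ lie in $Q$, $m\ge m_0$, and $\mathbf E[L^4]\le B$.

**(H2)** Given $L$ and the other displacements, each $X_j$ has a conditional density bounded by $B$.

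No smoothness is assumed, and siblings may be dependent. Positive constants $c,C$ depend only on $(d,m_0,B)$ and may change from line to line. Functions on $Q$ are extended by zero, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm.

For $z=\theta+it\in\mathbb C^d$ write $\nu[z]=\int e^{z\cdot x}\nu(dx)$ and $M(z)=\mu[z]$. Our estimator is built from the ratios
$$R_k(z)=Z_{k+1}[z]/Z_k[z],$$
which reduce to the classical Lotka–Nagaev estimator at $z=0$. Let $\kappa,\kappa_0$ be the constants fixed in Section 4, and set
$$\Theta=[\kappa,2\kappa]^d,\qquad T=e^{\kappa n},\qquad K=\lfloor\kappa n/\log n\rfloor,\qquad N_n=\lceil\kappa_0n/8\rceil .$$

Call generation $k$ *usable at $z$* if $|Z_k[z]|^2\ge\kappa_0Z_{k-1}[2\theta]$. Let $\tilde M(z)=N_n^{-1}\sum R_k(z)$, where the sum runs over the first $N_n$ usable $k\in[n/2,n)$, or over all of them if there are fewer. For $f\in L^2(Q)$ define
$$F(z)=\int_Qe^{-z\cdot x}f(x)\,dx,\qquad \tilde\mu(f)=\frac1{(2\pi)^d|\Theta|}\int_\Theta\int_{|t|_\infty\le T}F(z)\tilde M(z)\,dt\,d\theta .$$
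Define a linear functional on polynomials by $\bar\mu(x^\alpha)=\partial^\alpha R_{n-1}(0)$. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto the polynomials of total degree at most $K$. The estimator is
$$\hat\mu_n(f)=\bar\mu(\Pi f)+\tilde\mu(f-\Pi f).$$
It is real, because replacing $t$ by $-t$ conjugates the integrand. Thus $\hat\mu_n$ is a signed measure on $Q$ with a bounded density.

Let $\mathcal F$ be a non-empty class of Borel functions $Q\to[-1,1]$, with $\|\cdot\|_2$-covering numbers $N(\mathcal F,\epsilon)$. Put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$ and
$$\sigma_n=\sup_{f\in\mathcal F}\|f-\Pi f\|_2,\qquad \mathcal J(\sigma)=\int_0^\sigma\sqrt{\log(2N(\mathcal F,\epsilon))}\,d\epsilon,\qquad \omega(h)=\sup_{f\in\mathcal F,\,|u|\le h}\|f(\cdot+u)-f\|_2 .$$

**Theorem 1.** *Assume (H1)–(H2). There are events $\mathcal E_A$, $A\ge1$, not depending on $n$ or $\mathcal F$, such that $\mathbf P(\mathcal E_A^c)\le CA^{-c}$ and the following holds. For all $n\ge C$ and $s\ge1$,*
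$$\|\hat\mu_n-\mu\|_{\mathcal F}\le C\Big(A\,\frac{\mathcal J(\sigma_n)+s\sigma_n}{n^{(d+1)/2}}+\omega(e^{-\kappa n})+e^{-cn}\Big)$$
*on $\mathcal E_A$, apart from an event of probability at most $2e^{-s^2}+CA^3e^{-cn}$.*

If $\mathcal J(1)<\infty$, then $\mathcal F$ is totally bounded in $L^2$, so $\sigma_n\to0$ and $\omega(0+)=0$. Taking $s=\sqrt{2\log n}$ and using the Borel–Cantelli lemma, and then taking $s$ fixed, gives a Glivenko–Cantelli theorem with a rate.

**Corollary 1.** *Assume (H1)–(H2) and $\mathcal J(1)<\infty$, as is the case for VC-subgraph classes. Then $\|\hat\mu_n-\mu\|_{\mathcal F}\to0$ a.s. If also $\omega(h)=O(h^\beta)$ for some $\beta>0$, then $n^{(d+1)/2}\|\hat\mu_n-\mu\|_{\mathcal F}\to0$ in probability.*

Let $\mathcal H$ be the class of indicators of the closed half-spaces $H_{x,u}=\{y:u\cdot y\le u\cdot x\}$, restricted to $Q$. The half-space depth of a finite signed measure $\nu$ is $D(x,\nu)=\inf_{|u|=1}\nu(H_{x,u})$. Clearly
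$$\sup_x|D(x,\nu)-D(x,\nu')|\le\|\nu-\nu'\|_{\mathcal H}.\tag{1}$$

**Theorem 2.** *Suppose that $B$ is at least the fourth moment of $1+\mathrm{Poisson}(m_0-1)$.*

*(i) For each law in $\mathcal P$, $\|\hat\mu_n-\mu\|_{\mathcal H}=O(r_n)$ a.s. Moreover,*
$$\lim_{s\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathbf P\big(\|\hat\mu_n-\mu\|_{\mathcal H}>s\,r_n\big)=0 .$$

*(ii) With the infimum taken over all estimators based on $Z_0,\dots,Z_n$,*
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \inf_{\hat D}\ \sup_{\mathcal P}\ \mathbf P\Big(\sup_x|\hat D(x)-D(x,\mu)|\ge\epsilon\,r_n\Big)=1 .$$

By (1), $r_n$ is therefore the minimax rate both for $\|\cdot\|_{\mathcal H}$ and for the depth. The lower bound holds even when the law of $L$ is known.

Our last main result concerns the law of $Y$ itself. Let $b$ be the largest first coordinate in the support of $\mu$.

**Theorem 3.** *There is an estimator based on $Z_0,\dots,Z_n$ that converges weakly to the law of $Y$, almost surely, whenever (H1) holds and $\mu(\{x_1=b\})<1$. In particular, it is strongly consistent on $\mathcal P$.*

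The condition at $b$ cannot simply be dropped, since $\mu=m\delta_0$ is Lockhart's setting.

## 3 Applications

### 3.1 Depth regions and medians

By (1), the region $\{D(\cdot,\hat\mu_n)\ge a\}$ lies between the true depth regions of levels $a\pm O(r_n)$, almost surely and uniformly in $a$. A single quantile can be estimated slightly faster.

Let $d=1$ and $f_s=\mathbf 1_{(-\infty,s]}-\frac12$ on $Q$. The median $q$ of $\mu/m$ solves $\mu(f_q)=0$. Let $\hat q_n$ be the smallest zero of $s\mapsto\hat\mu_n(f_s)$ in $[-1,1]$. A zero exists because this continuous function takes opposite values at $\pm1$.

**Proposition 1.** *Let $B$ be as in Theorem 2 and $0<b_0\le1/2$. Uniformly over the laws in $\mathcal P$ whose intensity has density at least $b_0$ on $Q$, we have $\hat q_n-q=O_P(n^{-3/2}\sqrt{\log n})$. No estimator has a uniformly smaller order.*

### 3.2 The Laplace transform

For the Laplace transform, losing the genealogy costs nothing on the exponential scale, and two generations suffice. Let $\hat M_n$ be the Taylor polynomial of $R_{n-1}$ at $0$ of total degree $\lfloor n/\sqrt{\log n}\rfloor$.

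**Proposition 2.** *Assume (H1). For every $R>0$, almost surely,*
$$\sup_{z\in\mathbb C^d,\ |z|_\infty\le R}|\hat M_n(z)-M(z)|\le m^{-n/2+o(n)} .$$

Here $R$ is arbitrary, so $z$ need not lie in the region where Biggins' martingales converge.

### 3.3 Mixed binomial point processes

Suppose that the $X_j$ are i.i.d. and independent of $L$, as for binomial, Poisson and mixed Poisson families. Then (H2) says only that the step distribution has a bounded density. Under (H1), the upper bounds above apply to its distribution function and depth, and Theorem 3 recovers the whole law of $L$.

## 4 Preliminary results

Let $\Sigma_k$ be generated by the $Y_v$ of the generations before $k$. Put
$$\xi_k=Z_{k+1}-Z_k*\mu=\sum_{v\in V_k}\delta_{S_v}*(Y_v-\mu).$$
Given $\Sigma_k$, the summands are independent and centered. Let $\mathbb D_r=\{z:|z|_\infty\le r\}$. Since $Z_k$ lives on $kQ$,
$$\mathbf E\big[|\xi_k[z]|^2\mid\Sigma_k\big]\le B|V_k|e^{2dr(k+1)},\qquad z\in\mathbb D_r.\tag{2}$$
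Under (H2), $\mu$ has density at most $B^2$. The inequality $|Y(\psi)|^2\le L\,Y(|\psi|^2)$ also gives
$$\mathbf E\big[|\xi_k(\psi)|^2\mid\Sigma_k\big]\le B^2\int|\psi(y)|^2Z_k(y+Q)\,dy.\tag{3}$$

Let $\gamma=1-(m_0-1)^2/(2B)\in[1/2,1)$. The Cauchy–Schwarz inequality gives $\mathbf P(L\ge2)\ge(m_0-1)^2/B$, so $1/m\le\mathbf E[1/L]\le\gamma$. By convexity of $1/x$ and induction,
$$\mathbf E[1/|V_k|]\le\gamma^k.\tag{4}$$

Define $\rho$ by $e^{14d\rho}=\gamma^{-1/2}$, and set $\kappa=\rho/16$. For $r\le\rho$ and $z\in\mathbb D_{2r}$ we have $|M(z)|\ge m(2-e^{2dr})\ge me^{-3dr}$.

Let $W_k(z)=Z_k[z]/M(z)^k$. Let $\mathcal E_{A,k}\in\Sigma_k$ be the event that, for all $j\le k$,
$$\sup_{\mathbb D_\rho}|W_j|\le A\qquad\text{and}\qquad\inf_{[-\rho,\rho]^d}W_j\ge1/A .$$
Put $\mathcal E_A=\bigcap_k\mathcal E_{A,k}$. The first lemma is a quantitative form of an argument of Biggins (1992).

**Lemma 1.** *Under (H1), $\mathbf P(\mathcal E_A^c)\le CA^{-c}$.*

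*Proof.* We have $W_{k+1}-W_k=\xi_k[z]/M(z)^{k+1}$. For $k\ge j$ and $z\in\mathbb D_{2\rho}$, (2) gives
$$\mathbf E\big[|W_{k+1}(z)-W_k(z)|^2\mid\Sigma_j\big]\le Ce^{10d\rho k}m^{-k-j}|V_j| .$$
By Cauchy's formula, the supremum over $\mathbb D_\rho$ of the modulus of an analytic function is at most $2^d$ times its average over the torus of radius $2\rho$. Let $\Xi_j=\sum_{k\ge j}\sup_{\mathbb D_\rho}|W_{k+1}-W_k|$. Since $e^{10d\rho}/m\le\gamma^{1/2}$, Minkowski's inequality yields
$$\mathbf E[\Xi_j^2\mid\Sigma_j]\le Ce^{10d\rho j}m^{-2j}|V_j| .$$
Taking $j=0$ gives $\mathbf P(\sup_k\sup_{\mathbb D_\rho}|W_k|>A)\le CA^{-2}$.

On $[-\rho,\rho]^d$ we have $W_j\ge w_j:=(e^{2d\rho}m)^{-j}|V_j|$. By (4),
$$\mathbf P(\Xi_j>w_j/2)\le Ce^{14d\rho j}\gamma^j=C\gamma^{j/2}.$$
Off this event, $W_k\ge\frac12(e^{2d\rho}m)^{-j}$ on the cube for every $k$. Since $m\le B$, taking $j=\lfloor c\log A\rfloor$ completes the proof. ∎

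The next lemma is the source of the gain $n^{-d}$ in the variance.

**Lemma 2.** *Under (H1)–(H2), on $\mathcal E_{A,k}$ with $k\ge1$, for all $y\in\mathbb R^d$,*
$$Z_k(y+Q)\int_\Theta\frac{e^{2\theta\cdot y}}{Z_{k-1}[2\theta]}\,d\theta\le CA^2k^{-d}.$$

*Proof.* Put $\Lambda=\log M$ on $[-\rho,\rho]^d$. The tilted law $e^{\eta\cdot x}\mu(dx)/M(\eta)$ lives on $Q$ and has density at most $C$. Hence its covariance matrix $\nabla^2\Lambda(\eta)$ has eigenvalues in $[c,C]$. If $X,X'$ are independent with this law, then
$$|M(\eta+it)/M(\eta)|^2=\mathbf E\cos(t\cdot(X-X'))\le e^{-c|t|^2},\qquad|t|_\infty\le\rho/2 .$$

Take $\chi(x)=C\prod_i(\sin(\rho x_i/4)/x_i)^2\ge\mathbf 1_Q(x)$. Its Fourier transform is bounded and vanishes outside $[-\rho/2,\rho/2]^d$. So, for $|\eta|_\infty\le\rho/2$,
$$Z_k(y+Q)\le Ce^{-\eta\cdot y}\int\chi(x-y)e^{\eta\cdot x}Z_k(dx)\le Ce^{-\eta\cdot y}\int_{|t|_\infty\le\rho/2}|Z_k[\eta+it]|\,dt\le CAk^{-d/2}e^{k\Lambda(\eta)-\eta\cdot y}.$$

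For $\theta\in\Theta$ choose $\eta=2\theta+\rho e/(4\sqrt k)$, where $e$ is a unit vector along $y-k\nabla\Lambda(2\theta)$. Taylor's formula and the bound $Z_{k-1}[2\theta]\ge e^{(k-1)\Lambda(2\theta)}/A$ give
$$\frac{Z_k(y+Q)\,e^{2\theta\cdot y}}{Z_{k-1}[2\theta]}\le CA^2k^{-d/2}\exp\Big(-\frac\rho4\Big|\frac y{\sqrt k}-\sqrt k\,\nabla\Lambda(2\theta)\Big|\Big).$$
The map $\theta\mapsto\sqrt k\,\nabla\Lambda(2\theta)$ is injective, with Jacobian at least $ck^{d/2}$. Integrating over $\Theta$ proves the claim. ∎

**Lemma 3.** *Under (H1)–(H2), there is $\kappa_0=\kappa_0(d,m_0,B)>0$ with the following property. For $n\ge C$ and each $z\in\Theta+i\mathbb R^d$, the probability that fewer than $N_n$ generations in $[n/2,n)$ are usable at $z$ is at most $e^{-cn}$.*

*Proof.* Condition on $\Sigma_{k-1}$, on the family sizes of the members of $V_{k-1}$, and on the displacements of all their children except the first ones. Then $Z_k[z]$ is a constant plus a sum of independent terms $e^{z\cdot S_v}e^{z\cdot X_{v,1}}$, $v\in V_{k-1}$.

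Let $X,X'$ be independent with a common density at most $B$ on $Q$. Since $|\theta|\ge\kappa$,
$$\mathbf E|e^{z\cdot X}-e^{z\cdot X'}|^2\ge\mathbf E(e^{\theta\cdot X}-e^{\theta\cdot X'})^2\ge c .$$
Thus $Z_k[z]$ has conditional variance at least $cZ_{k-1}[2\theta]$. Its fourth central moment is at most $CZ_{k-1}[2\theta]^2$. Whatever its mean, its fourth absolute moment is therefore at most $C$ times the square of its second.

By the Paley–Zygmund inequality, $\mathbf P(k\text{ is usable at }z\mid\Sigma_{k-1})\ge\kappa_0$ for a small enough $\kappa_0$. Azuma's inequality finishes the proof. ∎

The last lemma will handle the sparse edge of the cloud in the lower bound.

**Lemma 4.** *Let $(\zeta_i,\beta_i)$ be finitely many independent pairs with $\mathbf E\zeta_i=0$ and $\beta_i\in\{0,1\}$. Put $\sigma^2=\sum\mathbf E\zeta_i^2$ and $\lambda=\sum\mathbf E\beta_i$. Then*
$$\mathbf E\,\frac{(\sum\zeta_i)^2}{1+\sum\beta_i}\le\frac{3e^2\sigma^2}{1+\lambda}.$$

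*Proof.* Write $(1+\sum\beta_i)^{-1}=\int_0^1\prod_i(1-s\beta_i)\,ds$ and expand the square. We have $\mathbf E[\zeta_i(1-s\beta_i)]=-s\,\mathbf E[\zeta_i\beta_i]$ and $\sum|\mathbf E[\zeta_i\beta_i]|\le\sigma\sqrt\lambda$. The product of the factors $1-s\mathbf E\beta_i$, with at most two omitted, is at most $e^{2-s\lambda}$. So the expectation is at most
$$e^2\sigma^2\int_0^1e^{-s\lambda}(1+s^2\lambda)\,ds\le e^2\sigma^2\min(1,2/\lambda).\qquad∎$$

## 5 Proofs of main results

### Proof of Theorem 1

*Step 1: the polynomial part.* For $z\in\mathbb D_{1/(2dn)}$ and $x\in nQ$ we have $\operatorname{Re}e^{z\cdot x}\ge1/2$. Hence $|Z_{n-1}[z]|\ge|V_{n-1}|/2$ on this polydisc. Since $R_{n-1}-M=\xi_{n-1}[z]/Z_{n-1}[z]$, Cauchy's formula gives
$$|(\bar\mu-\mu)(x^\alpha)|\le\alpha!\,(2dn)^{|\alpha|}\,\Upsilon .$$
Here $\Upsilon$ is the average of $2|\xi_{n-1}[z]|/|V_{n-1}|$ over the torus of radius $1/(2dn)$. By (2) and (4), $\mathbf E\Upsilon^2\le C\gamma^n$.

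Expanding in Legendre polynomials shows that the absolute values of the coefficients of $\Pi f$ sum to at most $C^K\|f\|_2$. Therefore
$$\sup_{f\in\mathcal F}|(\bar\mu-\mu)(\Pi f)|\le C^Kn^{2K}\Upsilon\le e^{3\kappa n}\Upsilon .$$
As $e^{3\kappa}\le\gamma^{-1/4}$, this is at most $e^{-cn}$ outside an event of probability $Ce^{-cn}$.

*Step 2: a decomposition.* Let $a_k(z)=1/(N_nZ_k[z])$ if generation $k$ enters $\tilde M(z)$, and $a_k(z)=0$ otherwise. This coefficient is $\Sigma_k$-measurable, and
$$|a_k(z)|^2\le C\big/\big(n^2Z_{k-1}[2\theta]\big).\tag{5}$$
Put $w(z)=\sum_ka_k(z)Z_k[z]\in[0,1]$, so that $\tilde M=wM+\sum_ka_k\xi_k[z]$. For $f\in L^2(Q)$ define
$$\psi_{k,\theta}(y)=(2\pi)^{-d}\int_{|t|_\infty\le T}F(z)a_k(z)e^{z\cdot y}\,dt,\qquad\psi_k=\frac1{|\Theta|}\int_\Theta\psi_{k,\theta}\,d\theta .$$
Parseval's identity gives $\mu(f)=(2\pi)^{-d}\int F(z)M(z)\,dt$ for each $\theta$. Hence
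$$\tilde\mu(f)-\mu(f)=\sum_k\xi_k(\psi_k)-\frac1{(2\pi)^d|\Theta|}\int_\Theta\int_{\mathbb R^d}FM\,\big(1-w\mathbf 1_{\{|t|_\infty\le T\}}\big)\,dt\,d\theta.\tag{6}$$
We will apply this with $f-\Pi f$ in place of $f$.

*Step 3: the bias.* Plancherel's identity gives $\int|M(z)|^2dt\le C$. By the Cauchy–Schwarz inequality, the last term of (6) is at most
$$C\|f\|_2\Big(\int_\Theta\int|M|^2\mathbf 1_{\{w<1\}}\,dt\,d\theta\Big)^{1/2}+C\sup_{\theta\in\Theta}\Big(\int_{|t|_\infty>T}|F|^2dt\Big)^{1/2}.$$
The double integral has expectation at most $Ce^{-cn}$ by Lemma 3. So the first term is at most $e^{-cn}\|f\|_2$ for all $f$, outside an event of probability $Ce^{-cn}$.

For the second term, the average of $|e^{iut_j}-1|^2$ over $u\in[0,1/T]$ is at least $c$ when $|t_j|>T$. Thus this term is bounded by $C$ times the $L^2$ modulus of continuity of $e^{-\theta\cdot x}f(x)$ at scale $1/T$. Now replace $f$ by $f-\Pi f$, with $f\in\mathcal F$. The coefficient bound of Step 1 shows that this modulus is at most
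$$C\omega(1/T)+C^KT^{-1/2}\le C\omega(e^{-\kappa n})+Ce^{-cn}.$$

*Step 4: the variance.* Let $\mathcal M(f)=\sum_k\mathbf 1_{\mathcal E_{A,k}}\xi_k(\psi_k)$. On $\mathcal E_A$ this is the first term of (6). By the Cauchy–Schwarz inequality in $\theta$,
$$|\psi_k(y)|^2\le C\Big(\int_\Theta\frac{e^{2\theta\cdot y}}{Z_{k-1}[2\theta]}\,d\theta\Big)\Big(\int_\Theta Z_{k-1}[2\theta]\,e^{-2\theta\cdot y}|\psi_{k,\theta}(y)|^2\,d\theta\Big).$$
By Lemma 2, the first factor times $Z_k(y+Q)$ is at most $CA^2n^{-d}$ on $\mathcal E_{A,k}$. By Plancherel's identity and (5), the integral in $y$ of the second factor is at most $Cn^{-2}\|f\|_2^2$. Using (3) and summing over $k$,
$$\sum_k\mathbf 1_{\mathcal E_{A,k}}\mathbf E\big[\xi_k(\psi_k)^2\mid\Sigma_k\big]\le CA^2n^{-d-1}\|f\|_2^2.\tag{7}$$

*Step 5: subgaussian increments.* For $y\in nQ$, (5) gives
$$|\psi_k(y)|\le CT^{d/2}e^{4d\kappa n}|V_{k-1}|^{-1/2}\|f\|_2 .$$
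So for $v\in V_k$ there is $\Delta_v\in L^2(Q)$ with
$$\langle\Delta_v,f\rangle=\mathbf 1_{\mathcal E_{A,k}}(Y_v-\mu)\big(\psi_k(S_v+\cdot)\big),\qquad\|\Delta_v\|_2\le C(L_v+m)\,T^{d/2}e^{4d\kappa n}|V_{k-1}|^{-1/2}.$$
Summing over $n/2\le k<n$ and $v\in V_k$, define the operators
$$\Gamma_1=\sum\Delta_v\otimes\Delta_v,\qquad\Gamma_2=\sum\mathbf E[\Delta_v\otimes\Delta_v\mid\Sigma_k].$$
The left side of (7) equals $\langle\Gamma_2f,f\rangle$. On $\mathcal E_{A,k}$ we have $|V_k|/|V_{k-1}|^2\le CA^3\gamma^k$. Martingale differences are orthogonal in the Hilbert–Schmidt norm, so
$$\mathbf E\|\Gamma_1-\Gamma_2\|_{HS}^2\le\mathbf E\sum\|\Delta_v\|_2^4\le CA^3e^{18d\kappa n}\gamma^{n/2}\le CA^3\gamma^{n/4}.$$
Thus the event $\mathcal G=\{\|\Gamma_1-\Gamma_2\|_{HS}\le n^{-d-1}\}$ satisfies $\mathbf P(\mathcal G^c)\le CA^3e^{-cn}$.

For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. As in Bercu and Touati (2008), applying this to each $\lambda\langle\Delta_v,f\rangle$, one generation at a time, gives
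$$\mathbf E\exp\Big(\lambda\mathcal M(f)-\tfrac{\lambda^2}2\langle(\Gamma_1+\Gamma_2)f,f\rangle\Big)\le1,\qquad\lambda\in\mathbb R .$$
On $\mathcal G$ the quadratic form is at most $CA^2n^{-d-1}\|f\|_2^2$. Hence the linear process $f\mapsto\mathcal M(f)\mathbf 1_{\mathcal G}$ has subgaussian increments for the metric $CAn^{-(d+1)/2}\|\cdot\|_2$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process by a constant times the sum of the entropy integral and $s$ times the diameter, with probability at least $1-2e^{-s^2}$. Apply it to the set $\{f-\Pi f:f\in\mathcal F\}\cup\{0\}$. This set has radius $\sigma_n$ and covering numbers at most $2N(\mathcal F,\epsilon)$. The resulting bound is $CAn^{-(d+1)/2}(\mathcal J(\sigma_n)+s\sigma_n)$. Together with Steps 1 and 3 and Lemma 1, this proves the theorem. ∎

### Proof of Theorem 2(i)

For $\mathcal H$ we have $N(\mathcal H,\epsilon)\le(C/\epsilon)^C$ and $\omega(h)\le C\sqrt h$.

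To bound $\sigma_n$, note that a unit step on $[-\sqrt d,\sqrt d]$ is within $L^2$ distance $K^{-1/2}$ of a linear ramp $\phi$ with $\|\phi'\|_2\le\sqrt K$. The Legendre expansion of $\phi$, truncated at degree $K$, has error at most $C\|\phi'\|_2/K$. Compose with $x\mapsto u\cdot x$, which maps Lebesgue measure on $Q$ to a measure with bounded density. This gives $\sigma_n\le CK^{-1/2}$.

Consequently $\mathcal J(\sigma_n)+\sigma_n\sqrt{2\log n}\le C\log n/\sqrt n$. Apply Theorem 1 with $s=\sqrt{2\log n}$, use the Borel–Cantelli lemma for the almost sure statement, and let $A\to\infty$. ∎

### Proof of Theorem 2(ii)

Set $m=m_0$, $a=m-1$ and $\ell=\lceil2n\log m/\log n\rceil$. Call a function $g$ on $[-\frac12,\frac12]$, extended by zero, *admissible* if
$$\int s^jg(s)\,ds=0\quad(0\le j<\ell),\qquad\|g\|_\infty\le a/2,\qquad\|g\|_2\le1/\ell .$$
Let $Y$ consist of a first child, uniform on $Q$, and an independent Poisson process with density $p_g(x)=2^{-d}(a+g(x_1))$ on $Q$. This law belongs to $\mathcal P$, and $L-1$ is Poisson$(a)$ for every $g$. Denote its intensity by $\mu_g$ and the law of $(Z_0,\dots,Z_n)$ by $\mathbf P_g$.

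**Lemma 5.** *For large $n$ and admissible $g$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbf P_g\|\mathbf P_0)\le Cn^{d+1}\|g\|_2^2$.*

*Proof.* We identify measures with their densities. Let $u=\frac12\mathbf 1_{[-1,1]}$, $u_j=u^{*j}$ and $\nu=mu+g/2$. Then $\mu_g=\nu\otimes u^{\otimes(d-1)}$, and
$$\varphi_j:=\mu_g^{*j}*(\mu_g-\mu_0)=h_j\otimes u_{j+1}^{\otimes(d-1)},\qquad h_j=\nu^{*j}*g/2 .$$

We first bound $h_j$, writing hats for Fourier transforms. We have $\|g\|_1\le\|g\|_2\le1/\ell$, so $|\hat\nu(t)|\le m/|t|+1/(2\ell)$. For $|t|\ge\ell/2$ this is at most $2(m+1)/\ell$. For $|t|\le\ell/2$ it is at most $(m+1)/|t|$, and the vanishing moments give
$$|\hat g(t)|\le\|g\|_2\frac{(|t|/2)^\ell}{\ell!}\le\|g\|_2\,(e/4)^\ell\,(2|t|/\ell)^\ell .$$
By Plancherel's identity,
$$\|h_j\|_2\le C(C/\ell)^j\|g\|_2\quad(j\le\ell),\qquad\|h_j\|_2\le m^{j-\ell}\|h_\ell\|_2\quad(j\ge\ell).\tag{8}$$
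The choice of $\ell$ gives $(C/\ell)^\ell=m^{-(2+o(1))n}$.

Now reveal which particles are first children, but not who their parents are. This can only increase the divergence. Given the past, the law of the new cloud of first children does not depend on $g$. The other children form an independent Poisson process with density $Z_k*p_g$.

The divergence between Poisson processes with densities $\lambda$ and $\lambda_0$ is at most $\int(\lambda-\lambda_0)^2/\lambda_0$. Here $Z_k*p_0(y)=a2^{-d}Z_k(y+Q)$, and $Z_k*\varphi_0$ vanishes wherever this is zero. The chain rule therefore gives
$$\mathrm{KL}(\mathbf P_g\|\mathbf P_0)\le C\sum_{k<n}I_k,\qquad I_k=\mathbf E_g\int\frac{(Z_k*\varphi_0(y))^2}{1+Z_k(y+Q)}\,dy .$$
Iterating $Z_k=Z_{k-1}*\mu_g+\xi_{k-1}$ yields $Z_k*\varphi_0=\varphi_k+\sum_{j<k}\xi_{k-1-j}*\varphi_j$. By Minkowski's inequality,
$$I_k^{1/2}\le\|\varphi_k\|_2+\sum_{j<k}I_{k,j}^{1/2},\qquad I_{k,j}=\mathbf E_g\int\frac{(\xi_{k-1-j}*\varphi_j(y))^2}{1+Z_k(y+Q)}\,dy .$$
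By (8), $\|\varphi_k\|_2\le C\|g\|_2$. For $j\ge\ell$, dropping the denominator gives
$$I_{k,j}\le m^{k-j}\|\varphi_j\|_2^2\le m^{-n}\|g\|_2^2 .$$

Let $j<\ell$. Fix $y$ and condition on $\Sigma_i$, where $i=k-1-j$. For $v\in V_i$ put
$$\zeta_v=(Y_v-\mu_g)\big(\varphi_j(y-S_v-\cdot)\big).$$
Let $\beta_v$ be the indicator that the line of first children issued from $v$ lies in $y+Q$ at time $k$. The pairs $(\zeta_v,\beta_v)$ are independent, $\sum\zeta_v=\xi_i*\varphi_j(y)$, and $\sum\beta_v\le Z_k(y+Q)$. Moreover, using $u_{j+1}^2\le u_{j+1}$,
$$\mathbf E\beta_v=2^du_{j+2}^{\otimes d}(y-S_v),\qquad\mathbf E\zeta_v^2\le2m\,\big((u*h_j^2)\otimes u_{j+2}^{\otimes(d-1)}\big)(y-S_v).$$

The function $u*h_j^2$ is at most $\|h_j\|_2^2/2$ and vanishes outside $[-j-\frac32,j+\frac32]$. On that interval,
$$u_{j+2}\ge u_{j+2}(j+\tfrac32)=2^{-2j-3}/(j+1)! .$$
Since $(j+1)!\le\ell^j$, (8) gives
$$\mathbf E\zeta_v^2\le C4^j(j+1)!\,\|h_j\|_2^2\,\mathbf E\beta_v\le C(C/\ell)^j\|g\|_2^2\,\mathbf E\beta_v .$$
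Apply Lemma 4 and integrate over $y\in(k+1)Q$, outside which the integrand vanishes. We obtain $I_{k,j}\le Cn^d(C/\ell)^j\|g\|_2^2$. Summing over $j$ gives $I_k\le Cn^d\|g\|_2^2$, and summing over $k$ proves the lemma. ∎

*The alternatives.* Let $J=\lfloor\sqrt\ell\rfloor$. For $i=1,\dots,J$ let $s_i=-(i-1)/(4J)$ and $\alpha_i=\arccos(2s_i)\in[\pi/2,2\pi/3]$. Put
$$\Phi(\alpha)=\cos(3\ell\alpha)\Big(\frac{\sin(\ell\alpha/2)}{\ell\sin(\alpha/2)}\Big)^2,\qquad\Psi_i(\alpha)=\Phi(\alpha-\alpha_i)-\Phi(\alpha+\alpha_i).$$
For $\eta>0$ define $G_i$ on $[-\frac12,\frac12]$, and zero elsewhere, by
$$G_i(\tfrac12\cos\alpha)=-\eta\sin^2\alpha\;\Psi_i(\alpha),\qquad0\le\alpha\le\pi .$$
Let $g_i=G_i'$. The function $\Psi_i$ is an odd trigonometric polynomial whose frequencies have modulus in $(2\ell,4\ell)$. So for any polynomial $P$ of degree at most $\ell-2$,
$$\int G_iP\,ds=-\frac\eta4\int_{-\pi}^\pi\Psi_i(\alpha)\sin^3\alpha\;P(\tfrac12\cos\alpha)\,d\alpha=0 .$$
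As $G_i(\pm\frac12)=0$, integration by parts shows that $g_i$ has the required vanishing moments.

We have $|\Phi(\alpha)|\le\min(1,\pi^2/(\ell\alpha)^2)$ on $[-\pi,\pi]$, and $g_i=2\eta(2\cos\alpha\,\Psi_i+\sin\alpha\,\Psi_i')$. With Bernstein's inequality, these give for large $n$
$$\|g_i\|_2\le C\eta\sqrt\ell,\quad\|g_i\|_\infty\le C\eta\ell,\quad G_i(s_i)\le-\frac\eta2,\quad\|G_i\|_1\le\frac{C\eta}\ell,\quad|G_i(s)|\le\frac{C\eta}{\ell^2(s-s_i)^2}.\tag{9}$$
Take $\eta=\delta\,n^{-(d+1)/2}\sqrt{\log n/\ell}\asymp\delta r_n$, with $0<\delta\le1$. For large $n$ each $g_i$ is admissible, and Lemma 5 gives $\mathrm{KL}(\mathbf P_{g_i}\|\mathbf P_0)\le C\delta^2\log n$.

*Separation of the depths.* Let $y_i=(s_i,0,\dots,0)$, and let $H$ be a half-space whose boundary contains $y_i$. If its normal has first coordinate zero, then $\mu_g(H)=m/2$ for every admissible $g$.

Otherwise $H=\{x_1\le s_i+\tau\cdot x'\}$ or $H=\{x_1\ge s_i+\tau\cdot x'\}$, where $x'=(x_2,\dots,x_d)$ and $\tau\in\mathbb R^{d-1}$. Let $U=\tau\cdot x'$ with $x'$ uniform on $[-1,1]^{d-1}$. Either $U=0$, or $U$ has a symmetric unimodal density, which is then at most $1/(2|w|)$ at $w$.

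The uniform distribution function $\mathsf F$ on $[-1,1]$ satisfies $\mathsf F(s+w)+\mathsf F(s-w)\ge2\mathsf F(s)$ for $s\le0$. So half-spaces of the first kind have $\mu_0$-mass at least $m\mathsf F(s_i)$, with equality for $\tau=0$. Those of the second kind have mass at least $m/2$. Hence $D(y_i,\mu_0)=m\mathsf F(s_i)$, and testing with $\{x_1\le s_i\}$ gives
$$D(y_i,\mu_{g_i})\le D(y_i,\mu_0)-\eta/4 .$$

For $j\ne i$ put $\Delta=|s_i-s_j|\ge1/(4\sqrt\ell)$. Splitting according to whether $|U|\le\Delta/2$ and using (9),
$$|(\mu_{g_j}-\mu_0)(H)|=\tfrac12|\mathbf EG_j(s_i+U)|\le\frac{C\eta}{\ell^2\Delta^2}+\frac{\|G_j\|_1}\Delta\le\frac{C\eta}{\sqrt\ell}.$$
For large $n$ it follows that $D(y_i,\mu_{g_j})\ge D(y_i,\mu_0)-\eta/8$. The $J$ depth functions are therefore $\eta/8$ apart in the supremum norm.

An estimator with error below $\eta/16$ thus identifies $i$. By Fano's inequality, every test between the $\mathbf P_{g_i}$ errs under one of them with probability at least
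$$1-\frac{C\delta^2\log n+\log2}{\log J}\ge1-C\delta^2-o(1).$$
Letting $\delta\to0$ completes the proof. ∎

### Proof of Theorem 3

Let $\bar S_k$ be the largest first coordinate in generation $k$. Let $\mathsf n_k\ge1$ be the number of members of $V_k$ whose first coordinate is at least $\bar S_k-7$.

*Step 1: the front is often sparse.* We claim that, for some $q$, the set $\{k:\mathsf n_k\le q\}$ has positive lower density almost surely.

Let $e_1$ be the first coordinate vector. As $\lambda\to\infty$, $e^{-\lambda b}M(\lambda e_1)\to\mu(\{x_1=b\})<1$. For fixed $\lambda>0$, the nonnegative martingale $Z_k[\lambda e_1]/M(\lambda e_1)^k$ is a.s. bounded, and $e^{\lambda\bar S_k}\le Z_k[\lambda e_1]$. Hence there is a constant $\epsilon\in(0,1)$ with $\limsup\bar S_k/k\le b-5\epsilon$ a.s.

Fix an integer $r\ge7/\epsilon$. With positive probability, a particle has a descendant $r$ generations later whose first coordinate exceeds its own by at least $r(b-\epsilon)$. Choose $q$ so large that, among $q$ particles, this happens at least once with probability at least $1-\epsilon/2$. Since $|\bar S_{k+r}-\bar S_k|\le r$ always,
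$$\mathbf E[\bar S_{k+r}-\bar S_k\mid\Sigma_k]\ge r\big(b-3\epsilon-2\cdot\mathbf 1_{\{\mathsf n_k\le q\}}\big).$$
Apply the strong law for bounded martingale differences along the multiples of $r$. It shows that $\mathsf n_k\le q$ for a set of these multiples of lower relative density at least $\epsilon$.

*Step 2: least squares.* Let $P$ be the true law of $Y$. Let $\mathcal L$ be the set of laws of point processes on $Q$ with mean size at most $B$; it is compact and metrizable for weak convergence. Choose continuous functions $f_i\ge0$, $i\ge1$, supported in $2Q$, whose restrictions are dense among the nonnegative continuous functions on $Q$. For $P'\in\mathcal L$ put
$$\phi_{P',i}(x)=-\log\mathbf E_{P'}\exp\big(-Y(f_i(x+\cdot))\big).$$
These functions are nonnegative, supported in $3Q$ and jointly continuous in $(P',x)$. Together they determine $P'$. Define
$$O_{k,i}(y)=e^{-Z_{k+1}(f_i(\cdot-y))},\qquad E^{P'}_{k,i}(y)=\exp\Big(-\sum_{v\in V_k}\phi_{P',i}(S_v-y)\Big).$$
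Then $\mathbf E[O_{k,i}(y)\mid\Sigma_k]=E^P_{k,i}(y)$. For sequences $h=(h_i)_{i\ge1}$ of functions, let
$$\|h\|_{(k)}^2=\frac1{\mathsf n_k}\sum_i2^{-i}\int_{\{y_1\ge\bar S_k-4\}}h_i(y)^2\,dy .$$
Let $\hat P_n$ be a measurable minimizer of $\sum_{k<n}\|O_k-E^{P'}_k\|_{(k)}^2$ over $P'\in\mathcal L$.

Only the $\mathsf n_k$ leading particles affect the region of integration. So $O_{k,i}$ and $E^{P'}_{k,i}$ equal $1$ there, outside a set of volume at most $6^d\mathsf n_k$. Also
$$\frac1{\mathsf n_k}\int_{\{y_1\ge\bar S_k-4\}}|E^{P'}_{k,i}-E^{P''}_{k,i}|\,dy\le\|\phi_{P',i}-\phi_{P'',i}\|_1 .$$
Put $d_k(P')=\|E^{P'}_k-E^P_k\|_{(k)}^2$. The $k$-th summand of the criterion at $P'$, minus its value at $P$, equals $d_k(P')$ plus a martingale difference. By the last two bounds, both terms are bounded and equicontinuous in $P'$, uniformly in $k$ and in the realization.

The martingale strong law therefore holds uniformly on the compact set $\mathcal L$. It follows that $n^{-1}\sum_{k<n}d_k(\hat P_n)\to0$ a.s. Hence every limit point $P'$ of $\hat P_n$ satisfies $\liminf n^{-1}\sum_{k<n}d_k(P')=0$.

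*Step 3: identification.* By Step 1, it suffices to show that, for $P'\ne P$, the quantity $d_k(P')$ is bounded away from zero over all configurations with $\mathsf n_k\le q$.

Suppose not, and choose $i$ with $\phi=\phi_{P,i}-\phi_{P',i}\ne0$. Take a sequence of such configurations along which $d_k(P')\to0$, each translated so that a rightmost particle is at the origin. Along a subsequence, each of the at most $q$ leading particles converges or escapes to infinity. The limit is a finite counting measure $\Xi$ on $\{x_1\le0\}$ with an atom at $0$. By Fatou's lemma and continuity,
$$\int\phi(x-y)\,\Xi(dx)=0\qquad\text{whenever }y_1>-4 .$$

The theorem of supports (Hörmander, 1990, Theorem 4.3.3) states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports. Since $\phi$ is nonzero and supported in $3Q$, the support of the function above must contain a point with $y_1\ge-3$. This is a contradiction. ∎

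## 6 Proofs of other results

*Proof of Proposition 1.* We have
$$b_0|\hat q_n-q|\le|\mu(f_{\hat q_n})|=|(\hat\mu_n-\mu)(f_{\hat q_n})| .$$
By Theorem 2(i), $|\hat q_n-q|\le1/n$ with probability tending to one, uniformly over the class. The class $\{f_s:|s-q|\le1/n\}$ has $\sigma_n\le CK^{-1/2}$ and covering numbers at most $1+C/(n\epsilon^2)$. So $\mathcal J(\sigma_n)\le CK^{-1/2}$. Theorem 1 with fixed $s$ then gives the rate $n^{-1}K^{-1/2}\asymp n^{-3/2}\sqrt{\log n}$.

For the lower bound, use $g_1$ from the proof of Theorem 2(ii), for which $s_1=0$, with $\eta=\delta n^{-1}\ell^{-1/2}$. Both $\mu_0$ and $\mu_{g_1}$ have densities between $1/2$ and $m$ on $Q$. By (9), their medians differ by at least $\eta/(4m)$. Lemma 5 gives $\mathrm{KL}(\mathbf P_{g_1}\|\mathbf P_0)\le C\delta^2$, and Pinsker's inequality with $\delta$ small completes the proof. ∎

*Proof of Proposition 2.* By Lemma 1 we may work on some $\mathcal E_A$. Let $\rho_n=1/\log n$ and $K'=\lfloor n/\sqrt{\log n}\rfloor$, and assume $R\ge1$.

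Cauchy's estimate gives $|W_{n-1}(z)|\ge1/A-CA\rho_n\ge1/(2A)$ on $\mathbb D_{\rho_n}$ for large $n$. Hence $|Z_{n-1}[z]|\ge m^{n-o(n)}$ there. By (2) and the Borel–Cantelli lemma, the average of $|\xi_{n-1}[z]|$ over the torus of radius $\rho_n$ is a.s. at most $m^{n/2+o(n)}$.

So the Taylor coefficient of order $\alpha$ of $R_{n-1}-M$ is at most $m^{-n/2+o(n)}\rho_n^{-|\alpha|}$ in modulus, uniformly in $\alpha$. On $\mathbb D_R$, the Taylor polynomials of degree $K'$ of $R_{n-1}$ and $M$ therefore differ by at most
$$(K'+1)^d(R\log n)^{K'}m^{-n/2+o(n)}=m^{-n/2+o(n)} .$$
The Taylor remainder of $M$ is at most $me^{dR}(dR)^{K'+1}/(K'+1)!$, which decays faster than any exponential in $n$. ∎

## 7 Concluding remarks

Losing the genealogy affects different features of $\mu$ very differently. The Laplace transform keeps its exponential rate, while the rate for distribution functions and depth is set by the space-time volume of the cloud.

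Several questions remain open. We have no limit law or sharp constant in Theorem 2, and no rate in Theorem 3. Our estimator uses the constants $m_0$ and $B$, and an adaptive version would be useful. The lower bound is a worst case over $\mathcal P$; we have not proved it within the mixed binomial subfamily. For unbounded displacements, polynomial approximation on $Q$ must be replaced by weighted approximation, and we expect the rate to depend on the tails.
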